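# A water-filling formula for the cost of least-residual split variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a split variational inequality problem has no solution, one looks for a point with small residual $\|Lx-TLx\|$, where $L$ is linear and $T$ is nonexpansive. Suppose that some point of norm at most $R$ has residual at most $\delta>0$, and that a residual below $r>\delta$ is wanted. For every compact $L$ with non-dense range between real Hilbert spaces, and with no constraint on $x$, we find the logarithm of the worst-case number of evaluations of $T$ needed. It is an explicit water-filling function of the singular values of $L$. Up to logarithmic factors and a constant depending on $r/\delta$, the error is the square root of the number of relevant singular values. The upper bound comes from a deterministic viscosity method, and the lower bound holds for all randomized methods. Under a closed convex constraint containing the origin, the upper bound persists with $R$ enlarged by the factor $(1-\delta^2/r^2)^{-1/2}$, and without enlargement if the singular values are equal. We deduce the exact base of the worst-case exponential growth in the dimension, and the sharp asymptotic constant for polynomially decaying singular values.

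*2020 Mathematics Subject Classification.* 47H09, 47J25, 65Y20, 68Q17.

*Key words and phrases.* Split variational inequality problem, inconsistent problem, nonexpansive mapping, oracle complexity, singular values.

## 1. Introduction

In what follows, $H_1$ and $H_2$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets, and $A,B:H_1\to H_2$ are bounded linear operators. The metric projection onto $C$ is $P_C$, and $VI(C,F)$ is the set of $x\in C$ with $\langle Fx,y-x\rangle\ge0$ for all $y\in C$.

The split feasibility problem of Censor and Elfving [5] asks for $x\in C$ with $Ax\in Q$. Measured data often make it inconsistent. Byrne's CQ algorithm [4] copes with this, because it minimizes the convex function $\|(I-P_Q)Ax\|^2$ over $C$. Censor, Gibali and Reich [6] replaced the two sets by solution sets of variational inequalities. Saechou and Kangtunyakarn [19] added a second linear operator, obtaining the general split variational inequality problem, whose solution set is

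$$\Phi=\{x\in VI(C,A_C):\ Ax,\,Bx\in VI(Q,A_Q)\}.$$

**Definition 1.1.** A mapping $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. A mapping $F$ is *$\alpha$-inverse strongly monotone* if $\langle Fx-Fy,x-y\rangle\ge\alpha\|Fx-Fy\|^2$ for all $x,y$.

We take $A_Q$ to be $\alpha_Q$-inverse strongly monotone on all of $H_2$, and $0<\lambda_Q\le2\alpha_Q$. Then $T_Q=P_Q(I-\lambda_QA_Q)$ is nonexpansive. Put $M=\frac12A^*(I-T_Q)A+\frac12B^*(I-T_Q)B$ and $U=P_C(I-\lambda_CA_C)(I-a_0M)$. For inverse strongly monotone $A_C$, contractions $f,g$ and suitable parameters, Theorem 3.2 of [19] shows that the intermixed iteration

$$\begin{cases}x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\big(\beta_nf(y_n)+(1-\beta_n)Ux_n\big),\\ y_{n+1}=(1-\alpha_n)y_n+\alpha_nP_C\big(\beta_ng(x_n)+(1-\beta_n)Uy_n\big)\end{cases}\tag{1.1}$$

converges strongly to points of $\Phi$, provided that $\Phi\neq\emptyset$. The same paper proposes the analogue of Byrne's minimization problem,

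$$\min_{x\in C}\ h(x)=\tfrac14\|(I-T_Q)Ax\|^2+\tfrac14\|(I-T_Q)Bx\|^2.\tag{1.2}$$

If the minimum is zero, (1.1) with $A_C=0$ solves (1.2). If it is positive, the problem is of a different kind. The function $h$ need not be convex, $M$ need not be its gradient, and the limit of (1.1) can be arbitrarily worse than the optimum (Example 5.1). Combettes and Woodstock [7] treat inconsistent firmly nonexpansive equations by solving the variational inequality for an operator like $M$ instead. We ask what it costs to make the residual itself small.

Problem (1.2) is a case of minimizing

$$\varrho_T(x)=\|Lx-TLx\|,\qquad x\in C,$$

where $L:H_1\to H_2$ is linear and $T:H_2\to H_2$ is nonexpansive (see Section 4). We translate so that $0\in C$.

**Definition 1.2.** Let $0<\delta<r$ and $R>0$. A nonexpansive $T$ is *admissible* if $\varrho_T(x^*)\le\delta$ for some $x^*\in C$ with $\|x^*\|\le R$. A *method* knows $L,C,\delta,r,R$, evaluates $T$ at adaptively chosen points of $H_2$, and returns a point $x\in C$. It *succeeds* if $\varrho_T(x)<r$. Let $N$ be the least number of evaluations with which some randomized method succeeds with probability at least $1/2$ for every admissible $T$. Let $N_{\det}\ge N$ be the corresponding number for deterministic methods. Only evaluations of $T$ are counted.

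Let $L\ne0$ be compact, with positive singular values $\ell_1\ge\ell_2\ge\cdots$, finitely or infinitely many. For $k,s>0$ put

$$\Lambda(k,s)=\frac{(1+k)^2s^4}{k\,\big(k^2+(2k+1)s^2\big)}.$$

This is increasing in $s$, and $\Lambda(k,1)=1/k$. For $0<k<r^2/\delta^2-1$, let $s_i(k)$ be the largest $s\in(0,1]$ such that

$$(1+k)\delta^2+R^2\ell_i^2\,\Lambda(k,s)\le r^2,$$

and define

$$\mathcal E=\inf_k\ \sum_i\log\frac1{s_i(k)}.\tag{1.3}$$

Singular values below a level determined by $k$ contribute nothing. The others are charged for being brought down to that level. To describe the error, put

$$m=\#\Big\{i:R\ell_i\ge\frac{r-\delta}2\Big\},\qquad \Xi=\log\Big(2+\frac{R\ell_1}\delta\Big),\qquad \Delta=\Xi+\min\{m,\ \Xi\sqrt m\}\log(2+m).$$

Our main result, Theorems 3.1 and 3.2, is as follows. *If $C=H_1$ and the range of the compact operator $L$ is not dense, then*

$$\mathcal E-c(1+\sqrt m)\ \le\ \log(1+N)\ \le\ \log(1+N_{\det})\ \le\ \mathcal E+c\Delta,\tag{1.4}$$

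*where $c$ depends only on $r/\delta$.* Thus the cost is determined for each operator and each target residual. Theorem 3.1 also gives upper bounds for arbitrary $C$. The assumption on the range cannot be dropped (Remark 3.3).

For a single nonexpansive mapping with a fixed point, the complexity is well understood. Halpern's iteration [12] has residual $O(1/n)$, with the sharp constant found by Lieder [16]. Park and Ryu [18] proved it optimal, and Jang and Ryu [14] showed that derivatives do not help. Lower bounds in $\ell_p$ norms are in [9]. Exponential lower bounds are classical for expansive mappings [13] and for nonconvex minimization [17]. We know of no published formula like (1.4) for inconsistent split problems.

Several ingredients are borrowed. Our trial points are Browder's approximants [3], with a separate weight in each singular direction. We discretize their anchors instead of the points themselves, which halves the contribution of a large singular value. A similar device underlies the approximation of convex bodies by Dudley [10] and Bronshtein and Ivanov [2]. Reverse water-filling and the Gaussian change of measure come from rate-distortion theory [8, Chapter 10]. Covering an ellipsoid block by block follows Dumer, Pinsker and Prelov [11], and hiding a good point in a random region follows [17]. The new ingredients are the inequality of Lemma 2.5 and the mappings in Theorem 3.2 that attain it in all singular directions at once.

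Section 2 contains the lemmas and Section 3 the two bounds. Section 4 applies them to (1.2) and computes asymptotics. Section 5 gives examples.

## 2. Preliminaries

We use the following standard facts [1]. A point $q\in C$ equals $P_Cx$ if and only if $\langle x-q,y-q\rangle\le0$ for all $y\in C$. A mapping $T$ is nonexpansive if and only if $G=I-T$ satisfies

$$\|Gy-Gy'\|^2\le2\langle Gy-Gy',y-y'\rangle\qquad\text{for all }y,y'.\tag{2.1}$$

**Lemma 2.1** (Kirszbraun [15]). *A nonexpansive mapping from a subset of a Euclidean space into a Euclidean space has a nonexpansive extension to the whole space.*

**Lemma 2.2** (Rogers [20]). *There is an absolute constant $c_0$ such that, for $t\ge1$, a ball of radius $t$ in $\mathbb R^d$ is covered by at most $c_0d^{5/2}t^d$ unit balls.*

Rogers proves this for $d\ge9$. The volume bound $(3t)^d$ covers smaller $d$.

**Lemma 2.3.** *Let $s_1,\dots,s_m,\eta\in(0,1]$ and $\|\zeta\|_s^2=\sum_i s_i^2\zeta_i^2$. Suppose that exactly $J$ of the intervals $\big((1+\eta)^{-j-1},(1+\eta)^{-j}\big]$, $j\ge0$, contain some $s_i$. Then there is a finite set $\mathcal Z\subset\mathbb R^m$ such that $\operatorname{dist}(\zeta,\mathcal Z)\le\|\zeta\|_s+\eta$ whenever $\|\zeta\|_s\le1$, and*

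$$\log|\mathcal Z|\le\sum_i\log\frac1{s_i}+m\eta+c_1J\log\frac{2m}\eta,$$

*where $c_1$ is absolute.*

*Proof.* Group the coordinates into blocks according to these intervals. Let $\zeta^{(j)}$ be the part of $\zeta$ in block $j$, of dimension $d_j$, and put $t_j=(1+\eta)^{-j-1}\|\zeta^{(j)}\|$. Then $\sum t_j^2\le\|\zeta\|_s^2$. Round each $t_j$ up to a positive multiple $\bar t_j$ of $\eta/\sqrt m$. At most $(1+\sqrt m/\eta)^J$ vectors $\bar t$ occur, and $\|\bar t\|\le\|\zeta\|_s+\eta$.

For each $\bar t$ and $j$, cover the ball of radius $(1+\eta)^{j+1}\bar t_j$ about the origin by at most $c_0d_j^{5/2}(1+\eta)^{(j+1)d_j}$ balls of radius $\bar t_j$. Let $\mathcal Z$ be the union over $\bar t$ of the products of the sets of centres. Since $(1+\eta)^{j+1}\le(1+\eta)/s_i$ in block $j$, the count follows. □

**Normalization.** Replacing $L,C,T$ by $RL/\delta$, $C/R$, $T(\delta\,\cdot)/\delta$ reduces everything to $\delta=R=1$, with $r/\delta$ in place of $r$. This leaves $N,N_{\det},\mathcal E,m,\Xi$ unchanged. In Sections 2 and 3 we use this normalization in the lemmas and proofs, and $c$ denotes positive constants depending only on $r$.

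Let $e_i$ be the left singular vectors of $L$. Their closed span $E$ is the closure of the range of $L$. Write $y_i=\langle y,e_i\rangle$. Given $k>0$ and numbers $s_i\in(0,1]$, put

$$\gamma=1+k,\quad \sigma=\frac k\gamma,\quad D_i=k^2+(2k+1)s_i^2,\quad \lambda_i=\frac{k^2}{\gamma s_i^2},\quad \mu_i=\sigma+\lambda_i,\quad \kappa_i^2=\frac1{1+2\gamma\mu_i}.$$

Direct calculation gives

$$\mu_i\ge k,\qquad 1+\mu_i=\frac{D_i}{\gamma s_i^2},\qquad \kappa_i^2=\frac{s_i^2}{D_i+k^2}\le\frac1{1+2k},\qquad k\Lambda(k,s_i)=\frac{\gamma^2s_i^4}{D_i}.\tag{2.2}$$

**Lemma 2.4.** *The infimum in (1.3) is attained at some $k$ for which $\theta=r^2-\gamma$ satisfies*

$$r-1\le k\le r^2,\qquad k/3\le\theta\le r^2.\tag{2.3}$$

*Suppose that $\mathcal E>0$, and let $s_i=s_i(k)$. Then there are weights $p_i\in[0,1]$ with $p_1=1$ such that*

*(i) $p_i=1$ if $s_i<1$;*

*(ii) $\ell_i^2\Lambda(k,s_i)=\theta$ and $i\le m$ if $p_i>0$;*

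*(iii) $\displaystyle\sum_i p_i\,\frac{k^2(k+3)+(3k+1)s_i^2}{D_i+k^2}=\frac{k\gamma}\theta\sum_i p_i\,\frac{D_i}{D_i+k^2}.$*

*Proof.* Let $\hat s_i(k)>0$ be the solution of $\ell_i^2\Lambda(k,s)=r^2-1-k$. It is smooth in $k$, and $s_i(k)=\min\{1,\hat s_i(k)\}$. The sum in (1.3) is locally finite, hence continuous. It tends to infinity at both ends of $(0,r^2-1)$, because $\hat s_1\to0$ there. So the infimum is attained.

If $\mathcal E=0$, then $\ell_1^2\le k(r^2-1-k)$ for some $k$. This then holds for $k=\theta=(r^2-1)/2$, which satisfies (2.3).

Let $\mathcal E>0$ and let $k$ be a minimizer. With $D=k^2+(2k+1)s^2$, we have

$$s\,\partial_s\log\Lambda=\frac{2(D+k^2)}D,\qquad \partial_k\log\Lambda=-\frac{k^2(k+3)+(3k+1)s^2}{k\gamma D}.$$

Hence, at $s=\hat s_i$,

$$\frac{d}{dk}\log\frac1{\hat s_i}=\frac1{2(D+k^2)}\Big(\frac D\theta-\frac{k^2(k+3)+(3k+1)s^2}{k\gamma}\Big).$$

Each one-sided derivative of the sum in (1.3) is a combination of these numbers. The coefficient is $1$ if $\hat s_i<1$, is $0$ if $\hat s_i>1$, and is $0$ or $1$ if $\hat s_i=1$. The left derivative is nonpositive and the right derivative is nonnegative, so a convex combination of the two vanishes. Its coefficients $p_i$ satisfy (i), (iii) and the equation in (ii). Also $p_1=1$, because $\mathcal E>0$.

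The numerator on the left of (iii) lies between $D_i$ and $(k+3)D_i$. Therefore $1\le k\gamma/\theta\le k+3$. This gives $\theta\ge k/3$ and $r^2=\gamma+\theta\le\gamma^2$, and (2.3) follows. Finally, $p_i>0$ implies $\ell_i^2\ge k\theta\ge(r-1)^2/3$, so $i\le m$. □

The next lemma is the tool behind the upper bound. Let $K\subset E$ be nonempty, closed and convex, and suppose that $\bar\mu=\sup_i\mu_i<\infty$. For an *anchor* $z\in E$, define

$$S_zy=\operatorname*{argmin}_{y'\in K}\Big\{\|y'-Ty\|^2+\sum_i\frac{(y_i'-z_i)^2}{\mu_i}\Big\}.\tag{2.4}$$

If all $\mu_i$ are equal, this is the viscosity step $P_K(\beta z+(1-\beta)Ty)$ with $\beta=1/(1+\bar\mu)$.

**Lemma 2.5.** *Let $T$ be nonexpansive and $G=I-T$. Then $S_z$ is a contraction with constant $\bar\mu/(1+\bar\mu)$. Let $y^z$ be its fixed point. For $y^*\in K$ put*

$$a=\sigma^{-1}\big(y^*-P_K(y^*-\sigma Gy^*)\big)\in E,\qquad z_i^*=y_i^*+\lambda_ia_i.$$

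*Then $\|a\|\le\|Gy^*\|$, and*

$$k\big(\|Gy^z\|^2-\gamma\|Gy^*\|^2\big)\le\sum_iW_i(z_i-z_i^*)^2-k^2\|a\|^2,\tag{2.5}$$

$$s_i^2W_i(z_i^*)^2\le\Theta\,k\Lambda(k,s_i)(y_i^*)^2+k^2a_i^2,\tag{2.6}$$

$$\|y^z-y^*\|\le\bar\mu\big(\|Gy^*\|+\|z-y^*\|/k\big).\tag{2.7}$$

*Here one may take $W_i=\gamma^2\kappa_i^2$ and $\Theta=1$ if (a) $K=E$, or if (b) all $s_i$ are equal. In the general case (c), one may take $W_i=\gamma/(2\mu_i)$ and $\Theta=(1-\gamma^{-2})^{-1}$.*

*Proof.* Let $\mu$ be the diagonal operator on $E$ with entries $\mu_i$. The point $S_zy$ is characterized by

$$\langle S_zy-Ty+\mu^{-1}(S_zy-z),\ y'-S_zy\rangle\ge0\qquad(y'\in K).$$

Adding this for two points gives $(1+1/\bar\mu)\|S_zy-S_z\tilde y\|\le\|Ty-T\tilde y\|$, which is the contraction property. Write $y=y^z$, $g=Gy$ and $g^*=Gy^*$. Then

$$\langle g+\mu^{-1}(y-z),\ y'-y\rangle\ge0\qquad(y'\in K).\tag{2.8}$$

Taking $y'=y^*$ and using $\langle g-g^*,y-y^*\rangle\ge0$ gives (2.7).

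Put

$$q=y^*-\sigma a\in K,\qquad b=g^*-a,\qquad \xi=y-q,\qquad u=g-a-\gamma b,\qquad d=z-z^*.$$

Since $q=P_K(y^*-\sigma g^*)$, we have $\langle b,y'-q\rangle\ge0$ for all $y'\in K$. In particular, $\langle b,\xi\rangle\ge0$ and $\langle b,a\rangle\ge0$. The latter gives $\|a\|\le\|g^*\|$.

We have $g-g^*=u+kb$, $\ g-\gamma g^*=u-ka$ and $y-y^*=\xi-\sigma a$. By (2.1) and $\gamma\sigma=k$,

$$\begin{aligned}k\big(\|g\|^2-\gamma\|g^*\|^2\big)&=\gamma\|g-g^*\|^2-\|g-\gamma g^*\|^2\\&\le2\gamma\langle u+kb,\xi-\sigma a\rangle-\|u-ka\|^2\\&\le2\gamma\langle u+kb,\xi\rangle-\|u\|^2-k^2\|a\|^2.\end{aligned}$$

It remains to bound $F=2\gamma\langle u+kb,\xi\rangle-\|u\|^2$. Note that $d-\xi=z-y-\mu a$.

In case (a), $b\perp E$, and (2.8) gives $\xi_i=d_i-\mu_iu_i$. Hence

$$F\le\sum_i\big(2\gamma u_id_i-(1+2\gamma\mu_i)u_i^2\big)\le\sum_i\gamma^2\kappa_i^2d_i^2.$$

In the other cases, (2.8) with $y'=q$ gives $\langle u+\gamma b,\xi\rangle\le\langle\mu^{-1}(d-\xi),\xi\rangle$. For $\omega\in[0,1]$ we have

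$$\gamma(u+kb)=\omega u+(\gamma-\omega)(u+\gamma b)-\gamma(1-\omega)b.$$

Therefore

$$F\le\omega^2\|\xi\|^2+2(\gamma-\omega)\langle\mu^{-1}(d-\xi),\xi\rangle.$$

In case (c), take $\omega=0$ to get $F\le\sum_i\gamma d_i^2/(2\mu_i)$. In case (b), take $\omega=1/(1+\lambda_1)$. Then $\gamma-\omega=\gamma\omega\mu_1$ and $\omega/(2\gamma-\omega)=\kappa_1^2$, so

$$F\le2\gamma\omega\langle d,\xi\rangle-\omega(2\gamma-\omega)\|\xi\|^2\le\gamma^2\kappa_1^2\|d\|^2.$$

This proves (2.5).

For (2.6), let $D_i'=D_i$ in cases (a) and (b), and $D_i'=D_i-s_i^2\ge(1-\gamma^{-2})D_i$ in case (c). By the Cauchy–Schwarz inequality,

$$s_i^2W_i(z_i^*)^2=\frac{(\gamma s_i^2y_i^*+k^2a_i)^2}{D_i'+k^2}\le\frac{\gamma^2s_i^4(y_i^*)^2}{D_i'}+k^2a_i^2.$$

Now use (2.2). □

## 3. Main results

**Theorem 3.1.** *Let $L\neq0$ be compact, let $C$ be closed and convex with $0\in C$, and let $0<\delta<r$ and $R>0$. Then*

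$$\log(1+N_{\det})\le\mathcal E+c\Delta,$$

*with $c$ depending only on $r/\delta$, in each of the following cases:*

*(a) $C=H_1$;*

*(b) $L$ has finite rank, and $\mathcal E,\Delta$ are computed with every $\ell_i$ replaced by one number $\ell\ge\|L\|$;*

*(c) $\mathcal E,\Delta$ are computed with $R$ replaced by $R(1-\delta^2/r^2)^{-1/2}$.*

*Proof.* Make the replacement in (b) or (c), and then normalize. Let $K$ be the closure of $L(C)$. For admissible $T$, the point $y^*=Lx^*\in K$ satisfies $\|Gy^*\|\le1$. Moreover, $\sum_i(y_i^*)^2/\ell_i^2$ is at most $1$ in cases (a) and (b), and at most $1-r^{-2}$ in case (c). Take $k,\theta$ from Lemma 2.4. Since $\gamma\ge r$, in all three cases

$$\Theta\sum_i(y_i^*)^2/\ell_i^2\le1.\tag{3.1}$$

**Step 1. Choice of the weights.** Put $\eta=1/(4\sqrt{1+m})$ and $\theta'=(1-\eta)\theta$. In this proof, let $s_i$ be the largest $s\in(0,1]$ with $\ell_i^2\Lambda(k,s)\le\theta'$.

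By (2.3), $k\theta'\ge(r-1)^2/4$, so $s_i=1$ for $i>m$. Since $\Lambda(k,s)/s^2$ increases with $s$, we have $s_i\ge\sqrt{1-\eta}\,s_i(k)$ and $\Lambda(k,s)\le s^2/k$ for $s\le1$. Consequently,

$$\sum_i\log\frac1{s_i}\le\mathcal E+m\eta,\qquad \frac1{s_i}\le c(1+\ell_1),\qquad \bar\mu\le c(1+\ell_1)^2.\tag{3.2}$$

**Step 2. Choice of the anchors.** Use the notation of Lemma 2.5, and put $\zeta_i=\sqrt{W_i}\,z_i^*$ and $\rho^2=k\theta+k^2$. By (2.6) and (3.1),

$$\sum_is_i^2\zeta_i^2\le k\theta'+k^2\|a\|^2\le\rho^2.$$

Apply Lemma 2.3 to $s_1,\dots,s_m$ with the parameter $\eta_1=k\theta\eta/(6\rho^2)$. For each $\hat\zeta\in\mathcal Z$, form the anchor with $z_i=\rho\hat\zeta_i/\sqrt{W_i}$ for $i\le m$ and $z_i=0$ for $i>m$. If $m=0$, use the single anchor $0$.

The anchors do not depend on $T$, and one of them satisfies

$$\sum_iW_i(z_i-z_i^*)^2\le\sum_is_i^2\zeta_i^2+3\rho^2\eta_1\le k\theta'+k^2\|a\|^2+\tfrac12k\theta\eta.\tag{3.3}$$

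For this anchor, (2.5) gives

$$\|Gy^z\|^2\le\gamma+\theta'+\tfrac12\theta\eta=r^2-\tfrac12\theta\eta.\tag{3.4}$$

By (3.2), the number $J$ in Lemma 2.3 is at most $c\min\{m,\Xi\sqrt m\}$. So the logarithm of the number of anchors is at most $\mathcal E+c\Delta$.

**Step 3. The method.** Let $\varepsilon=\theta\eta/(20r)$. For each anchor, iterate $S_z$ a fixed number $j$ of times, starting at $0$. Choose $x\in C$ with $Lx$ within $\varepsilon$ of the last iterate, and evaluate $\varrho_T(x)$. Return the best point found.

Consider the anchor in (3.3). Since $W_i\ge s_i^2/2$, estimates (3.2) and (3.3) give $\|z-y^*\|\le c(1+\ell_1)^2$. Then (2.7) gives $\|y^z\|\le c(1+\ell_1)^4$. Hence

$$j=\big\lceil c(1+\ell_1)^2\log\big((2+\ell_1)(2+m)\big)\big\rceil$$

steps bring the iterate within $\varepsilon$ of $y^z$. As $G$ is $2$-Lipschitz, (3.4) yields

$$\varrho_T(x)\le r-\frac{\theta\eta}{4r}+4\varepsilon<r.$$

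Each anchor uses $j+1$ evaluations, and $\log(j+2)\le c\Delta$. This completes the proof. □

**Theorem 3.2.** *Let $L\ne0$ be compact with non-dense range, let $C=H_1$, and let $0<\delta<r$ and $R>0$. Then*

$$\log(1+N)\ge\mathcal E-c(1+\sqrt m),$$

*with $c$ depending only on $r/\delta$.*

*Proof.* Normalize, and assume $\mathcal E>0$. Take $k,\theta,s_i,p_i$ from Lemma 2.4. All sums below run over the indices with $p_i>0$. Let $V$ be the span of the corresponding $e_i$, and let $e_0$ be a unit vector orthogonal to $E$. Put $\bar m=\sum p_i$, so that $1\le\bar m\le m$.

We construct one mapping whose residual is large everywhere. We then insert a random point of small residual, changing the mapping only on a set that any given query is unlikely to meet.

**Step 1. The random point.** Define $v,\tau,\tau_0>0$ and $\tau_1\ge0$ by

$$v\sum\frac{p_iD_i}{D_i+k^2}=k\theta,\qquad \tau^2=v\sum\frac{p_i}{D_i+k^2},\qquad \tau_0^2=v\sum p_i\kappa_i^2,\qquad \tau_1^2=\tau^2-\tau_0^2.$$

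Then $k\theta\le v\bar m\le2k\theta$ and

$$v\bar m=k\theta+k^2\tau^2=2k^2\tau^2+(2k+1)\tau_0^2.$$

Lemma 2.4(iii) says that $k^2(k+3)\tau^2+(3k+1)\tau_0^2=\gamma k^2$. So $\tau<1$, and $n=\sqrt{1-\tau^2}$ satisfies

$$\gamma k^2n^2=v\bar m+k\tau_0^2,\qquad \gamma n^2\ge2\tau^2,\qquad \gamma^2n^2+\tau_1^2=r^2.\tag{3.5}$$

The first two relations follow from $\gamma k^2n^2=2k^2\tau^2+(3k+1)\tau_0^2$. For the third, note that

$$k(\gamma^2n^2+\tau_1^2)=k\gamma n^2+v\bar m+k\tau^2=k(\gamma+\theta).$$

The second relation also gives $n^2\ge2/(k+3)$.

Let $a\in V$ have independent centred Gaussian coordinates with variances $vp_i/(D_i+k^2)$. Define $y^*\in V$ and $g^*$ by

$$y_i^*=(1+\mu_i)a_i,\qquad g^*=a+ne_0.$$

Let $x^*$ be the solution of $Lx^*=y^*$ of least norm. By (2.2) and Lemma 2.4(ii), $\|x^*\|^2=\sum D_ia_i^2/(k\theta)$.

The three quantities

$$\|a\|^2,\qquad \sum(D_i+k^2)a_i^2,\qquad \|x^*\|^2$$

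have means $\tau^2$, $v\bar m$ and $1$. Each is a sum of independent squared Gaussians whose $i$-th term has mean at most $cvp_i$. So each has variance at most $c/\bar m$. Call $a$ *typical* if all three lie within $\eta=c_2/\sqrt{\bar m}$ of their means. By Chebyshev's inequality, we can fix $c_2=c_2(r)$ so that $a$ is typical with probability at least $1/2$. For typical $a$,

$$\|x^*\|^2\le1+\eta,\qquad \|g^*\|^2\le1+\eta.\tag{3.6}$$

**Step 2. A mapping with large residual.** For $y\in V$, define $w\in V$ and two numbers $Y,t$ by

$$w_i=\frac{y_i}{1+\lambda_i},\qquad Y=\|w\|^2-\tau_1^2,\qquad t=\min\Big\{k,\ \frac Y{2\gamma n^2}\Big\}.$$

By (3.5), $-1/4\le t\le k$. Put $\varepsilon=r^2\eta/(2n)$ and

$$G_0y=w+\nu e_0,\qquad \nu=n(\gamma-t)+\varepsilon.$$

We have $n(\gamma-t)\ge\max\{n,\ \gamma n-Y/(2\gamma n)\}$, and hence $n^2(\gamma-t)^2\ge\gamma^2n^2-Y$. Therefore, by (3.5),

$$\|G_0y\|^2\ge r^2+2n\varepsilon=(1+\eta)r^2\qquad(y\in V).\tag{3.7}$$

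As a function of $w$, the number $\nu$ is constant outside the ball $\|w\|^2\le\tau_1^2+2k\gamma n^2$. Inside this ball, its gradient has norm $\|w\|/(\gamma n)$. So its squared Lipschitz constant is at most

$$\frac{1/2+2k}\gamma\le1+\frac{2k^2}\gamma\le\min_i(1+2\lambda_i).$$

For $y,y'\in V$, it follows that

$$\|G_0y-G_0y'\|^2\le2\sum(1+\lambda_i)(w_i-w_i')^2=2\langle G_0y-G_0y',y-y'\rangle.$$

Thus $I-G_0:V\to V\oplus\mathbb Re_0$ is nonexpansive.

**Step 3. Compatibility with the random point.** Define

$$\Psi(y,a)=2\langle G_0y-g^*,y-y^*\rangle-\|G_0y-g^*\|^2.$$

We claim that, for every fixed $y\in V$,

$$\mathbb P\big(a\text{ is typical and }\Psi(y,a)\le0\big)\le\exp\big(-\mathcal E+c\sqrt{\bar m}\big).\tag{3.8}$$

Use $y_i-y_i^*=(1+\lambda_i)(w_i-a_i)-\sigma a_i$ and $2a_i(w_i-a_i)=w_i^2-a_i^2-(w_i-a_i)^2$. Since $\gamma(1+2\lambda_i+\sigma)=\kappa_i^{-2}$, we obtain

$$\gamma\Psi=\sum\frac{(w_i-a_i)^2}{\kappa_i^2}+k\|a\|^2-k\|w\|^2-\gamma\big(n(k-t)+\varepsilon\big)^2.$$

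Suppose that $a$ is typical and $\Psi\le0$. By (3.5), the identity $(k-t)(Y-2\gamma n^2t)=0$ and the bound $\varepsilon\le c\eta\le c$,

$$\sum\frac{(w_i-a_i)^2}{\kappa_i^2}\le kY-k\tau_0^2+\gamma n^2(k-t)^2+c\eta=v\bar m+tY-\gamma n^2t^2+c\eta.$$

On this event, the random variable

$$X=\sum\Big(\frac{(w_i-a_i)^2}{\kappa_i^2}-(D_i+k^2)a_i^2+2ta_i^2\Big)$$

therefore satisfies

$$X\le tY-\gamma n^2t^2+2t\tau^2+c\eta.\tag{3.9}$$

We estimate $\mathbb E\,e^{-X/(2v)}$. Put

$$\chi_i=2t\kappa_i^2,\qquad \chi=\frac{2t}{1+2k},\qquad P_i=\frac{s_i^2}{p_i}+1-s_i^2+\chi_i.$$

By (2.2), $\chi_i$ lies between $0$ and $\chi$. Also

$$-\frac12\le\chi\le1-\frac1{1+2k}.$$

For each $i$, either $p_i=1$ or $s_i=1$. Hence $p_iP_i=1+p_i\chi_i$ and $P_i\ge1+\chi_i>0$. The variable $a_i/\kappa_i$ has variance $vp_i/s_i^2$, so the $i$-th Gaussian integral equals

$$\frac{s_i}{\sqrt{p_iP_i}}\exp\Big(-\frac{w_i^2}{2v\kappa_i^2}\Big(1-\frac1{P_i}\Big)\Big)\le\frac{s_i}{\sqrt{1+p_i\chi_i}}\exp\Big(-\frac{tw_i^2}{v(1+\chi_i)}\Big).$$

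For either sign of $t$, we have $t/(1+\chi_i)\ge t/(1+\chi)$. Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$, we also have $-\log(1+p_i\chi_i)\le-p_i\chi_i(1-\chi)$. Multiplying the integrals, and using $\prod s_i=e^{-\mathcal E}$ and $v\sum p_i\chi_i=2t\tau_0^2$, gives

$$2v\log\mathbb E\,e^{-X/(2v)}\le-2v\mathcal E-2t\tau_0^2(1-\chi)-\frac{2t(\tau_1^2+Y)}{1+\chi}.$$

By Markov's inequality and (3.9), the probability in (3.8) is at most $\exp\big(-\mathcal E+(\Gamma+c\eta)/(2v)\big)$, where

$$\Gamma=-tY\,\frac{1-\chi}{1+\chi}-\gamma n^2t^2+\frac{4t^2}{1+2k}\Big(\tau_0^2+\frac{\tau_1^2}{1+\chi}\Big).$$

Now $tY\ge2\gamma n^2t^2$ and $\tau_0^2+\tau_1^2\le\gamma n^2/2$. If $\chi\ge0$, we use $1/(1+2k)\le1-\chi$ and find

$$\Gamma\le\gamma n^2t^2\Big(\frac{2\chi(1-\chi)}{1+\chi}-1\Big)\le0.$$

If $\chi<0$, we use $1/(1+2k)\le1$ and $\tau_0^2\le\tau_0^2/(1+\chi)$ and find

$$\Gamma\le\gamma n^2t^2\Big(\frac{2\chi}{1+\chi}-1\Big)\le0.$$

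Since $\eta/v\le c\sqrt{\bar m}$, this proves (3.8).

**Step 4. Hiding the point.** For typical $a$, let $O_a=\{y\in V:\Psi(y,a)>0\}$. This set is open and does not contain $y^*$. For $y\in V$,

$$\|(y-G_0y)-(y^*-g^*)\|^2=\|y-y^*\|^2-\Psi(y,a).$$

So the mapping that equals $I-G_0$ on $O_a$ and sends $y^*$ to $y^*-g^*$ is nonexpansive. Extend it by Lemma 2.1 to a nonexpansive mapping $V\to V\oplus\mathbb Re_0$, and compose with $P_V$. This gives a nonexpansive $T_a:H_2\to H_2$. Put also $T_0=(I-G_0)P_V$.

The parameters

$$\big(\sqrt{1+\eta},\ r\sqrt{1+\eta},\ \sqrt{1+\eta}\big)$$

have the same normalization as $(1,r,1)$, so they have the same $N$. By (3.6), $T_a$ is admissible for them. On the other hand, $(I-P_V)Lx$ is orthogonal to $V\oplus\mathbb Re_0$. Hence (3.7) gives $\varrho_{T_0}(x)\ge r\sqrt{1+\eta}$ for every $x\in H_1$.

Take a method for these parameters that uses $N$ evaluations, and run it on $T_0$. Consider its queries together with $Lx$, where $x$ is its output. These are at most $N+1$ random points, and they do not depend on $a$. By (3.8) and Fubini's theorem, there is a typical $a$ such that, with probability at least

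$$1-2(N+1)e^{-\mathcal E+c\sqrt{\bar m}},$$

the projections onto $V$ of all these points lie in $O_a$. On that event the run on $T_a$ is identical, and it fails. Therefore $2(N+1)e^{-\mathcal E+c\sqrt{\bar m}}\ge1/2$, which completes the proof. □

**Remark 3.3.** Since $O_a$ is open, Theorem 3.2 also holds when a query reveals the germ of $T$ at the point. In particular, derivatives of $T$ or of the objective do not help.

The assumption on the range is needed. Suppose that $C=H_1$ and that $L$ is bounded with dense range. For a scalar $\mu>0$, let $y$ be the fixed point of the contraction $\frac\mu{1+\mu}T$, so that $y=-\mu Gy$. Monotonicity of $G$ gives

$$\mu\|Gy\|\,(\|Gy\|-\delta)\le(\|Gy\|+\delta)R\|L\|.$$

Hence $\|Gy\|\le\delta+2R\|L\|/\mu$. In this case $N_{\det}$ is bounded in terms of $\delta$, $r$ and $R\|L\|$ alone.

For a general set $C$ and unequal singular values, we do not know whether the enlargement of $R$ in Theorem 3.1(c) is necessary.

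## 4. Applications

### 4.1. Growth with the dimension and with the spectrum

Let $s=s(\delta,r,R)$ be the largest number in $(0,1]$ such that

$$\min_{k>0}\ \big\{(1+k)\delta^2+R^2\Lambda(k,s)\big\}\le r^2.\tag{4.1}$$

Thus $s<1$ exactly when $r^2<\delta^2+2\delta R$.

**Corollary 4.1.** *Fix $0<\delta<r$ and $R>0$. Let $N_d$ be the supremum of $N$ over all Hilbert spaces, all $L$ of rank $d$ with $\|L\|\le1$, and all closed convex $C\ni0$. Then, as $d\to\infty$,*

$$\log(1+N_d)=d\log\frac1s+O(\sqrt d\log d).$$

*The same holds for deterministic methods.*

*Proof.* If $\ell_1=\dots=\ell_d=1$, then $\mathcal E=d\log(1/s)$. Apply Theorem 3.1(b) for the upper bound. For the lower bound, apply Theorem 3.2 to the inclusion of $\mathbb R^d$ in $\mathbb R^{d+1}$. □

**Corollary 4.2.** *Let $L$ be compact with non-dense range, and let $C=H_1$. Fix $R>0$ and $\rho>1$, put $r=\rho\delta$, and let $\delta\to0$.*

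*(i) If $i^\alpha\ell_i\to1$ for some $\alpha>0$, then*

$$\log N\sim\log N_{\det}\sim\Big(\frac R\delta\Big)^{1/\alpha}\min_{0<k<\rho^2-1}\int_0^1\Big(\frac{\Lambda(k,s)}{\rho^2-1-k}\Big)^{1/(2\alpha)}\frac{ds}s.$$

*(ii) If $i^{-1}\log(1/\ell_i)\to\beta\in(0,\infty)$, then*

$$\log N\sim\log N_{\det}\sim\frac{\log^2(R/\delta)}{4\beta}.$$

*Proof.* (i) We have

$$\sum_i\log\frac1{s_i(k)}=\int_0^1\#\{i:s_i(k)<s\}\,\frac{ds}s.$$

The condition $s_i(k)<s$ means that $\ell_i>(\delta/R)\sqrt{(\rho^2-1-k)/\Lambda(k,s)}$. The function $t^{1/\alpha}\#\{i:\ell_i>t\}$ is bounded and tends to $1$ as $t\to0$. By dominated convergence, $(\delta/R)^{1/\alpha}$ times the sum tends to the stated integral, locally uniformly in $k$. By (2.3), the minimizers stay in a fixed compact subinterval of $(0,\rho^2-1)$, so the minima converge. Finally, $\Delta=O(\delta^{-1/(2\alpha)}\log^2(1/\delta))$, and (1.4) applies.

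(ii) For $k$ as in (2.3), $\Lambda(k,s)/s^4$ is bounded above and below by positive constants on $(0,1]$. So $\log(1/s_i(k))=\frac12\log(R\ell_i/\delta)+O(1)$ for $i\le m$, and it vanishes for $i>m$. Here $m\sim\beta^{-1}\log(R/\delta)$. Summing gives the stated asymptotics for $\mathcal E$, while $\Delta=O(m\log m)$. □

### 4.2. The minimization problem of the general split variational inequality

Consider (1.2) with $0\in C$. We are given that $\sqrt{2h(x^*)}\le\delta$ for some $x^*\in C$ with $\|x^*\|\le R$, and we want $x\in C$ with $\sqrt{2h(x)}<r$. We count evaluations of $T_Q$, in the worst case over all $\alpha_Q$-inverse strongly monotone $A_Q$. Put $\vartheta=\lambda_Q/(2\alpha_Q)\in(0,1]$.

**Corollary 4.3.**

*(i) If $A$ and $B$ are compact and not both zero, the upper bounds of Theorem 3.1 hold for (1.2), with $\ell_i^2$ the positive eigenvalues of $(A^*A+B^*B)/2$.*

*(ii) If $C=H_1$, $Q=H_2$, and $B=A\neq0$ is compact with non-dense range, then (1.4) holds for (1.2), with $L=A$ and with $\vartheta R$ in place of $R$.*

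*(iii) Let $C=Q=\mathbb R^{d+1}$ and $A=I$, and let $B$ be the reflection in $\mathbb R^d$. For fixed $\delta,r,R,\vartheta$, the optimal number of evaluations, randomized or deterministic, is $s^{-d}e^{O(\sqrt d\log d)}-1$, where $s=s(\delta,r,\vartheta R)$.*

*Proof.* (i) On $H_2\times H_2$, take

$$Lx=\frac{(Ax,Bx)}{\sqrt2},\qquad T(y,y')=\frac{\big(T_Q(\sqrt2y),\,T_Q(\sqrt2y')\big)}{\sqrt2}.$$

Then $\varrho_T^2=2h$, and one evaluation of $T$ costs two evaluations of $T_Q$.

(ii) When $Q=H_2$, we have $I-T_Q=\vartheta(I-T)$, where $T=I-2\alpha_QA_Q$ ranges over all nonexpansive mappings. So the parameters become $(\delta/\vartheta,r/\vartheta,R)$. These have the same normalization as $(\delta,r,\vartheta R)$.

(iii) Rescale as in (ii). The upper bound then follows as in (i). For the lower bound, let $T$ be admissible for the inclusion $\mathbb R^d\subset\mathbb R^{d+1}$, and take $I-2\alpha_QA_Q=TP_{\mathbb R^d}$. For $x=y+te_0$ with $y\in\mathbb R^d$,

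$$2h(x)=\vartheta^2\big(\|y-Ty\|^2+t^2\big).$$

So a method for (1.2) gives a method for the inclusion, and Theorem 3.2 applies. □

With $B=A=I$ in (iii), the cost would be independent of $d$, by Remark 3.3. When $s<1$, the exponential cost is thus caused by the second operator alone, although it differs from the first in a single direction.

## 5. Examples

**Example 5.1.** Let $C=H_1=\mathbb R$, $Q=H_2=\mathbb R^2$ and $Ax=Bx=(x,0)$. For $0<\phi<\pi/2$, put

$$u=(\cos\phi,\sin\phi),\qquad u'=(\sin\phi,-\cos\phi),\qquad A_Qy=\langle u,y\rangle u+u'.$$

Then $A_Q$ is $1$-inverse strongly monotone. With $\lambda_Q=1$,

$$2h(x)=1+x^2\cos^2\phi,\qquad Mx=x\cos^2\phi+\sin\phi\ne h'(x).$$

The minimizer of $h$ is $0$. The zero of $M$ is $\bar x=-\sin\phi/\cos^2\phi$, and $h(\bar x)=h(0)/\cos^2\phi$.

In (1.1), take $A_C=0$, $f=g=0$, $0<a_0<1$, $\alpha_n=1/2$ and $\beta_n=1/(n+1)$. Then

$$|x_{n+1}-\bar x|\le\big(1-\tfrac12a_0\cos^2\phi\big)|x_n-\bar x|+\beta_n|\bar x|,$$

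so $x_n\to\bar x$. Hence the identity $\nabla h=M$ in [19, Remark 4.2] fails in general. If $\nabla h$ is read as $M$, then [19, Theorem 4.3] needs the assumption $\min_Ch=0$. The main theorem of [19] assumes consistency and is not affected.

**Example 5.2.** Let $R=7$, $\delta^2=10$ and $r^2=27$. For every real $t$,

$$k\Lambda(k,s)\ge2(1+k)s^2t-\big(k^2+(2k+1)s^2\big)t^2.$$

Taking $s=1/2$ and $t=2/7$ gives

$$10(1+k)+49\Lambda(k,\tfrac12)\ge15+6k+\frac6k\ge27,$$

with equality at $k=1$. So $s=1/2$ in (4.1). By Corollary 4.1, the worst-case cost in rank $d$ is $2^{d+o(d)}$.

**Example 5.3.** In Corollary 4.2(i), let $\ell_i\sim1/i$. The integral equals

$$\frac{1+k}{(1+2k)\sqrt{k(\rho^2-1-k)}},$$

whose logarithm is convex in $k$. For $\rho^2=11/4$, its derivative vanishes at $k=1$. Hence reaching a residual below $\frac{\sqrt{11}}2\delta$ costs

$$\exp\Big(\Big(\frac4{3\sqrt3}+o(1)\Big)\frac R\delta\Big)$$

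evaluations as $\delta\to0$, for deterministic and randomized methods alike.

## References

[1] Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[2] Bronshtein, E.M.; Ivanov, L.D. The approximation of convex sets by polyhedra. *Siberian Math. J.* **16** (1975), 852–853.

[3] Browder, F.E. Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. *Arch. Rational Mech. Anal.* **24** (1967), 82–90.

[4] Byrne, C. Iterative oblique projection onto convex sets and the split feasibility problem. *Inverse Problems* **18** (2002), 441–453.

[5] Censor, Y.; Elfving, T. A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **8** (1994), 221–239.

[6] Censor, Y.; Gibali, A.; Reich, S. Algorithms for the split variational inequality problem. *Numer. Algorithms* **59** (2012), 301–323.

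[7] Combettes, P.L.; Woodstock, Z.C. A variational inequality model for the construction of signals from inconsistent nonlinear equations. *SIAM J. Imaging Sci.* **15** (2022), 84–109.

[8] Cover, T.M.; Thomas, J.A. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[9] Diakonikolas, J.; Guzmán, C.; Martínez-Rubio, D. Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps. arXiv:2612.31196 (2026).

[10] Dudley, R.M. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10** (1974), 227–236.

[11] Dumer, I.; Pinsker, M.S.; Prelov, V.V. On coverings of ellipsoids in Euclidean spaces. *IEEE Trans. Inform. Theory* **50** (2004), 2348–2356.

[12] Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **73** (1967), 957–961.

[13] Hirsch, M.D.; Papadimitriou, C.H.; Vavasis, S.A. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* **5** (1989), 379–416.

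[14] Jang, U.; Ryu, E.K. Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947 (2026).

[15] Kirszbraun, M.D. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* **22** (1934), 77–108.

[16] Lieder, F. On the convergence rate of the Halpern-iteration. *Optim. Lett.* **15** (2021), 405–418.

[17] Nemirovski, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] Park, J.; Ryu, E.K. Exact optimal accelerated complexity for fixed-point iterations. *Proc. 39th International Conference on Machine Learning*, PMLR **162** (2022).

[19] Saechou, K.; Kangtunyakarn, A. The approximate solution of the general split variational inequality problem by intermixed iteration. *Carpathian J. Math.* **41** (2025), no. 3, 631–640.

[20] Rogers, C.A. Covering a sphere with spheres. *Mathematika* **10** (1963), 157–164.
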